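# CONVERGENCE ANALYSIS OF FFOM(k) WITH UNBIASED RANDOM INNER ERRORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study FFOM(k) and FGMRES(k) when each inner solve is an unbiased random estimate of a fixed preconditioner $M$. The field of values of $AM^{-1}$ is assumed to have distance $\mu>0$ from the origin. For errors of root mean square $\varepsilon<\mu$, we bound the residuals in terms of the $\varepsilon$-neighbourhood of that field of values. In a sufficiently long cycle, the probability of failing to gain $d$ binary digits is $O(d\varepsilon^2/\mu^2)$, and this order is attained. For FFOM the digits are counted up to a factor $3\|AM^{-1}\|/\mu$. For $M=A$ we find the sharp tolerance for almost sure convergence of FFOM(k) for all $k$. It is the Laplace limit $0.6627\ldots$ for symmetric unimodal real errors, $0.782\ldots$ for real Gaussian errors, and $1$ for circularly symmetric complex errors.

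## 1. Introduction

Flexible Krylov methods allow a different preconditioner at each step. Saad [11] introduced FGMRES, and Yun [14] analyzed its Galerkin counterpart, the flexible restarted FOM(k) (FFOM(k)). Yun proved convergence without breakdown when the inner solves satisfy $\|Az_j-v_j\|<0.2477$. Güttel and Nyman [8] showed that the sharp tolerance is $1/2$ and found the exact worst-case residuals.

In [9] they compared the inner solves with a fixed preconditioner $M$. Let $B=AM^{-1}$, let $\mu>0$ be the distance from $0$ to the field of values $W(B)$, and let $\kappa=\|B\|/\mu$. Their bound guarantees convergence when $\|Mz_j-v_j\|$ is of order $\kappa^{-2}$, with order $\kappa^2$ steps per digit. They suggest a multistep bound in the style of [2] as future work.

These analyses allow every error to point in the most harmful direction. Yun's proof, for example, adds the entries of a Hessenberg column in absolute value. However, some inner errors are random, as with randomized solvers, stochastic rounding [4] and analog hardware [12]. We therefore ask: *how large may the inner errors be if they have mean zero?* It is not obvious that this helps. Each error enters all later Arnoldi vectors, and the FFOM residual is divided by a random pivot. To my knowledge the question has not been studied.

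We show that bounded unbiased errors with $\|Mz_j-v_j\|$ of order $\kappa^{-1}$ are admissible with high probability. Then order $\kappa$ steps per digit suffice, and order $\sqrt\kappa$ if $B$ is Hermitian positive definite. These statements omit logarithmic terms, which are given in Corollary 3.5. Example 4.2 shows that the result is false for deterministic errors.

In Yun's setting $M=A$, unbiased errors of norm at most $\varepsilon\le1/2$ give a mean residual of at most $\varepsilon^j$ (Theorem 3.6). At $\varepsilon=1/2$ this replaces the worst-case factor $1/\sqrt2$ of [8] by $1/2$. For three classes of error distributions the sharp tolerance exceeds $1/2$ (Theorem 3.8 and Example 4.3).

In what follows $A$ and $M$ are nonsingular real or complex matrices of order $n$, norms are Euclidean, and the outer iteration is exact. We always assume $\mu>0$, where $W(B)=\{y^*By: y\in\mathbb C^n,\ \|y\|=1\}$. Angle brackets denote a linear span.

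## 2. FFOM(k) with a random inner solver

ALGORITHM 2.1: FFOM(k)

1. Set $r_0=b-Ax_0$ and $v_1=r_0/\|r_0\|$.
2. For $j=1,\dots,k$, obtain $z_j$ from the inner solver applied to $v_j$, and orthogonalize:
$$Az_j=\sum_{i\le j}h_{ij}v_i+h_jv_{j+1},\qquad h_j\ge0.$$
3. With $H_k$ the square Hessenberg matrix of these coefficients, set $x_k=x_0+\|r_0\|\,[z_1,\dots,z_k]H_k^{-1}e_1$.
4. Restart from $x_k$.

We normalize $\|r_0\|=1$. Let $r_j$ be the FFOM residual at step $j$. If $H_j$ is singular (*breakdown*), we set $\|r_j\|=\infty$. Let $\tilde r_j$ be the FGMRES residual, which is the smallest residual over $x_0+\langle z_1,\dots,z_j\rangle$. If $h_j=0$, the cycle ends, all later $v_i,z_i$ are set to zero, and the residuals keep their values. We write $\mathcal V_j=\langle v_1,\dots,v_j\rangle$, $P_j$ for the orthogonal projector onto $\mathcal V_j$, and $Q_j=I-P_j$.

The *inner error* is
$$f_j=Az_j-Bv_j=B(Mz_j-v_j).$$
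Let $E_j$ denote expectation conditional on everything up to and including step $j$. Our standing assumption is
$$E_{j-1}f_j=0,\qquad E_{j-1}\|f_j\|^2\le\varepsilon^2. \tag{1}$$
The errors need not be independent, and their distribution may depend on the past. For example, suppose that $z_j=C_jv_j$, where the $C_j$ are independent copies of a square integrable random matrix $C$ with nonsingular mean. Then (1) holds with $M^{-1}=EC$ and $\varepsilon^2=\|E(AC-B)^*(AC-B)\|$.

We recall the residual relations of [3, 5]. Suppose $h_1,\dots,h_j>0$, and define
$$u_0=1,\qquad w_j=\sum_{i=0}^ju_iv_{i+1},\qquad u_j=-(Az_j)^*w_{j-1}/h_j. \tag{2}$$
The vectors of $\mathcal V_{j+1}$ orthogonal to $Az_1,\dots,Az_j$ are exactly the multiples of $w_j$. Both $\tilde r_j$ and $r_j$ have inner product $1$ with $w_j$. The first is parallel to $w_j$ and the second to $v_{j+1}$. Hence
$$\|\tilde r_j\|=1/\|w_j\|,\qquad \|r_j\|=1/|u_j|. \tag{3}$$
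With $c_j=|u_j|/\|w_j\|$, so that $c_0=1$, this gives
$$c_j^2=1-\|\tilde r_j\|^2/\|\tilde r_{j-1}\|^2,\qquad \|r_j\|=\|\tilde r_j\|/c_j. \tag{4}$$
If $h_1,\dots,h_{j-1}>0$, then $H_j$ is singular exactly when $w_{j-1}^*Az_j=0$. If $H_j$ is nonsingular and $h_j=0$, both residuals vanish. Note that $v_j$, $u_{j-1}$ and $w_{j-1}$ are known before $f_j$ is drawn.

## 3. Convergence analysis

For $0<\varepsilon<\mu$ let
$$\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,W(B))\le\varepsilon\},\qquad \gamma=1/|\Phi(0)|<1.$$
Here $\Phi$ maps the exterior of the convex set $\Omega$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$. Thus $\gamma$ is the classical convergence factor of $\Omega$.

We shall bound the residual by a quotient. The numerator decays like $\gamma^j$ in mean square, and the denominator is a product of factors with conditional mean one.

For $\zeta\notin W(B)$, let $G_j(\zeta)y$ be the unique $x\in\mathcal V_j^\perp$ with $Q_j(B-\zeta I)x=Q_jy$. Then $G_j(\zeta)$ vanishes on $\mathcal V_j$ and is analytic in $\zeta$. Taking the inner product with $x$ gives $\|G_j(\zeta)\|\le1/\operatorname{dist}(\zeta,W(B))$. Define
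$$t_0(\zeta)=G_0(\zeta)v_1,\qquad t_j(\zeta)=-\big(v_j^*t_{j-1}(\zeta)\big)\,G_j(\zeta)Az_j.$$

LEMMA 3.1. *If $0<\varepsilon<\mu$, then $E\|t_j(0)\|^2\le\varepsilon^{-2}\gamma^{2j+2}$ for all $j\geq0$.*

*Proof.* Fix $\zeta\notin\Omega$. We first show that $E_{j-1}\|t_j\|^2\le\|t_{j-1}\|^2$. This is trivial if the cycle has ended, so let $v_j\ne0$.

The vector $t_{j-1}$ is a multiple of $G_{j-1}v_j$. This holds by definition for $j=1$, and for $j>1$ because $G_{j-1}Az_{j-1}=h_{j-1}G_{j-1}v_j$. Hence $Q_j(B-\zeta I)t_{j-1}=0$. Writing $t_{j-1}=\alpha v_j+t'$ with $t'\in\mathcal V_j^\perp$, we obtain $t'=-\alpha G_jBv_j$. Therefore
$$t_j=t'-\alpha G_jf_j.$$
Now $\alpha$, $t'$ and $G_j$ are known before $f_j$ is drawn, and $\|G_j\|\le1/\varepsilon$. By (1),
$$E_{j-1}\|t_j\|^2\le\|t'\|^2+|\alpha|^2=\|t_{j-1}\|^2.$$
It follows that $E\|t_j(\zeta)\|^2\le\varepsilon^{-2}$ for every $\zeta\notin\Omega$.

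We also have
$$\|t_j(\zeta)\|\le\operatorname{dist}(\zeta,W(B))^{-j-1}\prod_{i\le j}\|Az_i\|,$$
and the product is square integrable by (1). So $F(\zeta)=E[t_j(0)^*t_j(\zeta)]$ is analytic outside $\Omega$ and is $O(|\zeta|^{-j-1})$ at infinity. The Cauchy–Schwarz inequality gives $|F(\zeta)|\le F(0)^{1/2}/\varepsilon$. The Schwarz lemma in the variable $1/\Phi(\zeta)$ now yields $F(0)\le\gamma^{j+1}F(0)^{1/2}/\varepsilon$. □

From now on $t_j=t_j(0)$. As in the theory of inexact Krylov methods [13], put
$$B_j=B+\sum_{i\le j}f_iv_i^*.$$
Then $B_jv_i=Az_i$ for $i\le j$, and $B_j=B$ on $\mathcal V_j^\perp$. If $B_0,\dots,B_{j-1}$ are nonsingular, define
$$X_j=v_j^*B_{j-1}^{-1}f_j,\qquad D_j=\prod_{i\le j}(1+X_i)=\det B_j/\det B.$$

LEMMA 3.2. *If $B_0,\dots,B_j$ are nonsingular, then $\|\tilde r_j\|\le\|B\|\,\|t_j\|/|D_j|$.*

*Proof.* Let $y=B_j^{-1}v_1$. Then
$$v_1=\sum_{i\le j}(v_i^*y)Az_i+BQ_jy. \tag{5}$$
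So $BQ_jy$ is the residual of a vector in $x_0+\langle z_1,\dots,z_j\rangle$, and it suffices to show that $Q_jy=t_j/D_j$. This holds for $j=0$, and nothing changes after the cycle has ended.

For the induction step, apply $v_j^*B_{j-1}^{-1}$ to $B_{j-1}y+(v_j^*y)f_j=v_1$. This gives
$$(1+X_j)\,v_j^*y=v_j^*B_{j-1}^{-1}v_1=v_j^*t_{j-1}/D_{j-1}.$$
Applying $Q_j$ to (5) gives $Q_jy=-(v_j^*y)G_j(0)Az_j=t_j/D_j$. □

To control $D_j$ we use the accumulated error
$$g_j=\sum_{i\le j}u_{i-1}f_i.$$
The same quantity, differently normalized, appears in [9, Theorem 2.2], and the first part of the next proof follows that argument.

LEMMA 3.3. *Suppose that $h_1,\dots,h_{j-1}>0$ and $\|g_j\|\le\frac\mu2\|w_{j-1}\|$. Then $H_j$ and $B_j$ are nonsingular, and $\|r_j\|\le3\kappa\|\tilde r_j\|$. If $h_j>0$, then also $\|B_j^{-*}v_{j+1}\|\le2c_j/\mu$.*

*Proof.* The vector $p=\sum_{i\le j}u_{i-1}Az_i=Bw_{j-1}+g_j$ satisfies
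$$|w_{j-1}^*p|\ge\tfrac\mu2\|w_{j-1}\|^2,\qquad \|p\|\le\tfrac32\|B\|\,\|w_{j-1}\|.$$
Since $w_{j-1}^*p=u_{j-1}w_{j-1}^*Az_j$, the matrix $H_j$ is nonsingular. Subtracting the best multiple of $p$ from $\tilde r_{j-1}$ shows that
$$\|\tilde r_j\|^2\le\big(1-(3\kappa)^{-2}\big)\|\tilde r_{j-1}\|^2.$$
If $h_j>0$, then (4) gives $\|r_j\|\le3\kappa\|\tilde r_j\|$. Otherwise both residuals vanish.

Next let $B_j^*y=\beta v_{j+1}$ with $\beta\in\{0,1\}$. Then $y$ is orthogonal to $Az_1,\dots,Az_j$. Hence $P_jy=\alpha w_{j-1}$ for some $\alpha$, and $B_jy=By+\alpha g_j$. It follows that
$$\tfrac\mu2\|y\|^2\le|y^*B_jy|=\beta|v_{j+1}^*y|.$$
The case $\beta=0$ shows that $B_j$ is nonsingular. If $\beta=1$ and $h_j>0$, then $P_{j+1}y$ is a multiple of $w_j$. So $|v_{j+1}^*y|\le c_j\|y\|$, which gives the last assertion. □

We say that a cycle *gains $d$ digits* if, for some $l\le k$, the matrices $H_1,\dots,H_l$ are nonsingular and
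$$\|\tilde r_l\|\le2^{-d},\qquad \|r_l\|\le3\kappa\,2^{-d}.$$

THEOREM 3.4. *Assume (1) with $0<\varepsilon<\mu$. Let $d,k$ be positive integers, and let $p_{d,k}$ be the probability that a cycle of length $k$ does not gain $d$ digits. Then*
$$p_{d,k}\le56\,d\,\frac{\varepsilon^2}{\mu^2}+\Big(2^{d+1}\frac{\|B\|}{\varepsilon}\gamma^{k+1}\Big)^2. \tag{6}$$
*If moreover $\|f_j\|\le\varepsilon\le\mu/4$ for all $j$, then*
$$p_{d,k}\le2d\exp\Big(-\frac{\mu^2}{32\varepsilon^2}\Big)+2^d\exp\Big(20d\frac{\varepsilon^2}{\mu^2}\Big)\frac{\|B\|}{\varepsilon}\gamma^{k+1}. \tag{7}$$

*Proof.* Put $\delta=\varepsilon/\mu$. Call step $j$ *good* if $\|g_j\|\le\frac\mu2\|w_{j-1}\|$. Call step $j\le k$ *active* if all earlier steps are active and good, and $\|\tilde r_{j-1}\|>2^{-d}$.

By Lemma 3.3 and induction, an active step $j$ has $h_1,\dots,h_{j-1}>0$ and $B_0,\dots,B_{j-1}$ nonsingular. Whether step $j$ is active is known before $f_j$ is drawn. By Lemma 3.3 again, failure implies one of two events:

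- $\mathcal E_1$: some active step is not good.
- $\mathcal E_2$: all $k$ steps are active and good, but $\|\tilde r_k\|>2^{-d}$.

*The event $\mathcal E_1$.* At an active step $j$, (3) gives $2^{m-1}\le\|w_{j-1}\|<2^m$ for some $m\in\{1,\dots,d\}$. Fix $m$. Put $a_i=u_{i-1}$ if step $i$ is active and $\|w_{i-1}\|<2^m$, and put $a_i=0$ otherwise. Then $S_j=\sum_{i\le j}a_if_i$ is a martingale, and $\sum_i|a_i|^2\le4^m$.

If an active step $j$ belonging to this $m$ is not good, then $\|S_j\|=\|g_j\|>2^{m-2}\mu$. By Doob's inequality this has probability at most $16\delta^2$. Hence $P(\mathcal E_1)\le16d\delta^2$.

For bounded errors we use the hyperbolic cosine method of Pinelis [10]. Let $x$ be fixed, and let $y$ have mean zero with $\|y\|\le\beta$. Then
$$\|x+y\|^2\le\|x\|^2+\beta^2+2\operatorname{Re}x^*y.$$
The right side lies between $(\|x\|-\beta)^2$ and $(\|x\|+\beta)^2$, and its mean is the midpoint. Since $s\mapsto\cosh(\lambda\sqrt s)$ is increasing and convex for $\lambda>0$,
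$$E\cosh(\lambda\|x+y\|)\le\cosh(\lambda\|x\|)\cosh(\lambda\beta)\le\cosh(\lambda\|x\|)\,e^{\lambda^2\beta^2/2}.$$
So $\cosh(\lambda\|S_j\|)\exp(-\frac12\lambda^2\varepsilon^2\sum_{i\le j}|a_i|^2)$ is a nonnegative supermartingale starting at $1$. Apply its maximal inequality with $\lambda=2^{-m-2}\mu/\varepsilon^2$ and sum over $m$. This gives $P(\mathcal E_1)\le2d\exp(-1/(32\delta^2))$.

*The event $\mathcal E_2$.* At active steps put $X_j'=X_j$ and $\beta_j=2\delta c_{j-1}$. At other steps put $X_j'=\beta_j=0$. Lemma 3.3, together with $\|B^{-1}\|\le1/\mu$ for $j=1$, gives
$$E_{j-1}X_j'=0,\qquad E_{j-1}|X_j'|^2\le\beta_j^2.$$
By (4), $c_j^2\le2\ln(\|\tilde r_{j-1}\|/\|\tilde r_j\|)$ for $j\geq1$. Summing these inequalities, we get
$$\sum_j\beta_j^2\le4\delta^2(1+2d\ln2)\le q:=10d\delta^2.$$

Let $D'=\prod_{j\le k}(1+X_j')$. Then $ED'=1$. Since $\prod_{i\le j}|1+X_i'|^2e^{-\beta_i^2}$ is a supermartingale, $E|D'|^2\le e^q$. Cantelli's inequality gives
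$$P(|D'|\le\tfrac12)\le\frac{e^q-1}{e^q-3/4}\le4(1-e^{-q})\le4q.$$
On $\mathcal E_2$ we have $D'=D_k$, so Lemma 3.2 gives
$$\|B\|\,\|t_k\|/|D'|>2^{-d}. \tag{8}$$
By Lemma 3.1 and Chebyshev's inequality, $P(\mathcal E_2)\le4q+(2^{d+1}\|B\|\gamma^{k+1}/\varepsilon)^2$. This proves (6).

For bounded errors, $|X_j'|\le\beta_j\le1/2$. By convexity,
$$E_{j-1}|1+X_j'|^{-2}\le E_{j-1}(1+\operatorname{Re}X_j')^{-2}\le\frac{1+\beta_j^2}{(1-\beta_j^2)^2}\le e^{4\beta_j^2}.$$
The same supermartingale argument gives $E|D'|^{-2}\le e^{4q}$. Hence $E(\|t_k\|/|D'|)\le e^{2q}\gamma^{k+1}/\varepsilon$ by Lemma 3.1 and the Cauchy–Schwarz inequality. Markov's inequality applied to (8) proves (7). □

COROLLARY 3.5. *Let $0<\eta<1$. Suppose that $E_{j-1}f_j=0$ and*
$$\|f_j\|\le\mu\big/\sqrt{32\ln(4d/\eta)}\quad\text{for all }j.$$
*There is an absolute constant $C$ such that a cycle of length $k\ge C\kappa\,(d+\ln(\kappa/\eta))$ gains $d$ digits with probability at least $1-\eta$. If $B$ is Hermitian positive definite, then $k\ge C\sqrt\kappa\,(d+\ln(\kappa/\eta))$ suffices.*

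*Proof.* Let $\varepsilon$ be the stated bound, so that $\varepsilon<\mu/4$. The first term of (7) equals $\eta/2$. The second is at most $\eta/2$ once $k\ln(1/\gamma)$ exceeds a constant multiple of $d+\ln(\kappa/\eta)$.

The convergence factor increases with the set. After rotation and scaling, $\Omega$ lies in $\{|\zeta|\le1,\ \operatorname{Re}\zeta\ge\cos\phi\}$ with $\cos\phi=3/(5\kappa)$. This set has convergence factor $2\sin(\phi/(4-2\phi/\pi))$ by [2]. Hence $\ln(1/\gamma)$ is at least a constant multiple of $1/\kappa$.

In the Hermitian case, $\Omega$ lies in the ellipse with foci $\mu$ and $\|B\|$ that passes through $\mu-\varepsilon$. Thus
$$\gamma\le\left(\frac{\sqrt{\|B\|-\mu+\varepsilon}+\sqrt\varepsilon}{\sqrt{\|B\|}+\sqrt\mu}\right)^2\le\left(\frac{\sqrt\kappa+1/2}{\sqrt\kappa+1}\right)^2.\qquad\square$$

We now turn to Yun's setting $M=A$, where $B=I$ and $f_j=Az_j-v_j$. Suppose that $0<\|r_{j-1}\|<\infty$. Then $B_{j-1}^*w_{j-1}=u_{j-1}v_j$, so $X_j=w_{j-1}^*f_j/\bar u_{j-1}$. Also $h_j=\|Q_jf_j\|$. From (2) and (3) we obtain
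$$R_j:=\frac{\|r_j\|}{\|r_{j-1}\|}=\frac{h_j}{|1+X_j|},\qquad h_j^2+c_{j-1}^2|X_j|^2\le\|f_j\|^2. \tag{9}$$
Breakdown occurs exactly when $X_j=-1$. If $0<R_j<\infty$, then
$$c_j^{-2}=1+R_j^2c_{j-1}^{-2}. \tag{10}$$
A restart resets $c$ to $1$. In Theorems 3.6 and 3.8(ii), $j$ counts all steps of FFOM(k), across restarts.

THEOREM 3.6. *Let $M=A$, $E_{j-1}f_j=0$ and $\|f_j\|\le\varepsilon$, where $0<\varepsilon\le1/2$. Then, for every $k$, FFOM(k) does not break down and $\varepsilon^{-j}\|r_j\|$ is a supermartingale. In particular $E\|r_j\|\le\varepsilon^j$. Equality is possible if $n>k$.*

*Proof.* As in [8], we show inductively that $c_j^2\ge1/2$ within each cycle. Assume this for $c_{j-1}$, and put $x=\operatorname{Re}X_j$. By (9),
$$h_j^2\le\varepsilon^2-x^2/2\le\varepsilon^2(1-2x^2).$$
So $|x|\le1/\sqrt2$, there is no breakdown, and
$$R_j\le\varepsilon\,\frac{\sqrt{1-2x^2}}{1+x}.$$
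The identity $2(1+x)^2-(1-2x^2)=(1+2x)^2$ gives $R_j^2\le1/2$. Then either $r_j=0$, or (10) continues the induction.

Since $\sqrt{1-2x^2}\le1-x^2$, we also have $R_j\le\varepsilon(1-x)$. As $E_{j-1}x=0$, it follows that $E_{j-1}R_j\le\varepsilon$. Equality holds if $f_j$ is a vector of norm $\varepsilon$ orthogonal to $\mathcal V_j$, multiplied by a fair random sign. □

For $\varepsilon>1/2$ and large $k$ and $n$, some deterministic errors of norm at most $\varepsilon$ make $H_j$ singular [8, Section 3.5]. Independent random signs reproduce these errors with probability at least $2^{-j}$. So a zero mean alone does not raise the tolerance, and the shape of the distribution matters.

Let $U$ be uniform on $[-1,1]$, or standard normal, or uniform on the unit circle. The data are real in the first two cases and complex in the third. We say that the errors are *of type $U$* if their conditional law given the past has the following property: for every $y$, the law of $y^*f_j$ is a mixture of the laws of $aU$, $a\ge0$.

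By Khinchin's theorem [7, Section V.9], the first type consists of the errors whose linear functionals are all symmetric and unimodal. The second contains all centered Gaussian errors. The third contains all errors whose law is invariant under multiplication by $e^{i\phi}$. Define
$$\tau=\min_{a\ge0}\exp\psi(a),\qquad \psi(a)=E\ln|1+aU|.$$

LEMMA 3.7. *In the three cases $\tau=0.6627\ldots$, $\tau=0.782\ldots$ and $\tau=1$. For every $\theta\in(0,\tau)$ there is $p>0$ such that $E|1+aU|^{-p}\le\theta^{-p}$ for all $a\ge0$.*

*Proof.* In the uniform case, integration gives, for $a\neq0,1$,
$$\psi(a)=\tfrac12\ln|1-a^2|+\frac1{2a}\ln\frac{1+a}{|1-a|}-1,\qquad a\psi'(a)=1-\frac1{2a}\ln\frac{1+a}{|1-a|}.$$
The derivative changes sign only at the root $a=1.19967\ldots$ of $a=\coth a$. There $\tau=\sqrt{a^2-1}$, which is the Laplace limit of Kepler's equation.

In the normal case, let $\mathcal D(x)=e^{-x^2}\int_0^xe^{s^2}ds$ be Dawson's integral, and let $C_0$ be Euler's constant. We use
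$$E\ln|U|=-\tfrac12(C_0+\ln2),\qquad \frac{d}{dm}E\ln|U+m|=\sqrt2\,\mathcal D(m/\sqrt2).$$
With $x=1/(a\sqrt2)$ these give
$$\psi=2\int_0^x\mathcal D(s)\,ds-\ln(2x)-C_0/2.$$
The derivative in $x$ is $-\mathcal D'(x)/x$. So the minimum is at the maximizer $x=0.92413\ldots$ of $\mathcal D$, where $\psi=-0.2453\ldots$.

On the circle, Jensen's formula gives $\psi(a)=\max(0,\ln a)$.

In each case $E|1+aU|^{-1/2}$ is bounded in $a$ and tends to $0$ as $a\to\infty$. For real $U$ this holds because the density of $aU$ at $x$ is at most $\min(1/(2a),1/(2|x|))$. On the circle it holds because $|1+ae^{i\phi}|\ge\max(1,a)|\sin\phi|$.

Choose $a_0$ so that this expectation is at most $1$ for $a\ge a_0$. For such $a$ and $p\le1/2$, Jensen's inequality gives $E|1+aU|^{-p}\le1\le\theta^{-p}$. For $a\le a_0$, the variable $L=\ln|1+aU|$ has $Ee^{|L|/2}$ uniformly bounded. So, for small $p$ and a constant $C$ independent of $a$,
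$$Ee^{-pL}\le1-p\ln\tau+Cp^2\le1-p\ln\theta\le\theta^{-p}.\qquad\square$$

The use of small moments to handle a random denominator is borrowed from [1].

THEOREM 3.8. *Assume (1) with $\varepsilon>0$ and errors of type $U$, and let $0<\theta<\tau$. There is $s>0$, depending only on $\theta$ and the type, for which the following hold.*

*(i) If $\varepsilon<\mu$, then one cycle of FGMRES(k) satisfies*
$$\big(E\|\tilde r_k\|^s\big)^{1/s}\le\frac{\|B\|}{\varepsilon}\,\gamma\,(\gamma/\theta)^k.$$

*(ii) If $M=A$, then for every $k$, FFOM(k) almost surely does not break down, and $(E\|r_j\|^s)^{1/s}\le(\varepsilon/\theta)^j$. Moreover,*
$$\limsup_{j\to\infty}\|r_j\|^{1/j}\le\varepsilon/\tau\quad\text{almost surely}.$$

*Proof.* Take $p$ from Lemma 3.7 and put $1/s=1/2+1/p$. The variable $X_j$ is a linear functional of $f_j$ with coefficients known in advance. Hence $E_{j-1}|1+X_j|^{-p}\le\theta^{-p}$. By induction, almost surely every $X_j$ is defined and differs from $-1$. Also $E|D_k|^{-p}\le\theta^{-kp}$. Part (i) now follows from Lemmas 3.1 and 3.2 and Hölder's inequality.

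For (ii), Hölder's inequality and (9) give $E_{j-1}R_j^s\le(\varepsilon/\theta)^s$. Thus $(\theta/\varepsilon)^{js}\|r_j\|^s$ is a nonnegative supermartingale starting at $1$. Its mean is at most $1$, and it is almost surely bounded. Finally let $\theta$ increase to $\tau$ along a sequence. □

For circularly symmetric errors $\tau=1$. Part (i) then gives every factor larger than $\gamma$ on the whole range $\varepsilon<\mu$. By part (ii), FFOM(k) converges almost surely when $M=A$ and $\varepsilon<\tau$. Example 4.3 shows that $\tau$ cannot be increased. Table 1 collects the tolerances.

| Inner errors $Az_j-v_j$ | Meaning of $\varepsilon$ | Sharp tolerance |
|---|---|---|
| arbitrary [8] | norm bound | $1/2$ |
| unbiased | norm bound | $1/2$ |
| real, symmetric unimodal | root mean square | $0.6627\ldots$ |
| real, centered Gaussian | root mean square | $0.782\ldots$ |
| complex, circularly symmetric | root mean square | $1$ |

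TABLE 1: Tolerances for almost sure convergence of FFOM(k) for all $k$ and $n$

## 4. Examples

The following examples are exact constructions. In each, the inner solver returns $z_j=A^{-1}(Bv_j+f_j)$. In the first two, $M=I$, $A=B$, $r_0=e_1$ and $n>k$.

EXAMPLE 4.1. *The first term of (6) has the right order.* Let $d\le k$ and $\varepsilon<1$. Let $B$ be lower bidiagonal with diagonal entries $2$ and subdiagonal entries $1$, so that $1\le\mu\le2$. Take $f_j=\xi_je_j$. The $\xi_j$ are independent, equal to $2$ and to $-2$ with probability $\varepsilon^2/8$ each, and zero otherwise. Then (1) holds, $v_j=e_j$, and $u_j=-(2+\xi_j)u_{j-1}$.

Suppose that $\xi_j=-2$ for some $j\le\lceil d/2\rceil$. Then $u_i=0$ for $i\ge j$, and
$$\|w_k\|^2\le\sum_{i<j}16^i<4^d.$$
So $\|\tilde r_k\|>2^{-d}$. Therefore $p_{d,k}\ge1-\exp(-d\varepsilon^2/(16\mu^2))$, however large $k$ is.

EXAMPLE 4.2. *Unbiasedness is needed, and the exponent in the first term of (7) has the right order.* Let $1\le N<k$. Let $B$ be lower bidiagonal with diagonal $(2,N+1,N+1,\dots)$ and subdiagonal $(\sqrt N,N,N,\dots)$. Since
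$$\operatorname{Re}y^*By-\|y\|^2\ge|y_1|^2-\sqrt N\,|y_1y_2|+\tfrac N2|y_2|^2\ge0,$$
we have $1\le\mu\le2$ and $N/2\le\kappa\le3N$. The entries of $x=B^{-1}e_1$ satisfy
$$|x_j|=\frac1{2\sqrt N}\Big(\frac N{N+1}\Big)^{j-1}>\frac1{6\sqrt N}\qquad(2\le j\le N+1).$$
Put $\xi_j=-1/(Nx_j)$ for these $j$ and $\xi_j=0$ otherwise, and take $f_j=\xi_je_1$. Then $v_j=e_j$ and
$$\|f_j\|\le\varepsilon:=6/\sqrt N\le11\mu/\sqrt\kappa.$$

The vector $y=-B^{-T}\xi$ satisfies $y^Te_1=1$ and $\|y\|<6$. Also $y^TAz_j=-\xi_j+\xi_j=0$ for every $j$. Hence $y^T\tilde r_j=1$, and $\|\tilde r_j\|>1/6$ throughout the cycle. So deterministic errors that are an arbitrarily small fraction of $\mu$ can stall both methods when $\kappa$ is large.

Now multiply these errors by independent fair signs. They become unbiased, and the same stall occurs with probability at least $2^{-N}$. Thus $p_{d,k}\ge2^{-36\mu^2/\varepsilon^2}$ for $d\ge3$.

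EXAMPLE 4.3. *The tolerance $\tau$ is sharp for each type.* Let $M=A$ be any nonsingular matrix, and let $\varepsilon>\tau$. Let $a$ minimize $\psi$, with $a=0$ in the circular case. Choose $\sigma\in(\tau,\varepsilon)$ and $\beta\in(0,1)$ with $a^2\beta^2+\sigma^2\le\varepsilon^2$.

Let $\Gamma$ be a vector of $N$ independent, identically distributed centered Gaussian entries with $E\|\Gamma\|^2=\sigma^2$. In the complex case take the entries circularly symmetric. Since $E\ln\|\Gamma\|\to\ln\sigma$ as $N\to\infty$, we may fix $N$ so that
$$\nu:=E\ln\|\Gamma\|-\ln\tau>0.$$

Let $n\ge k+N$, and let $U_j,\Gamma_j$ be independent copies of $U,\Gamma$. Put $a_j=a$ if $c_{j-1}\le\beta$, and $a_j=0$ otherwise. Define
$$f_j=a_jU_j\,\frac{\bar u_{j-1}w_{j-1}}{\|w_{j-1}\|^2}+Y_j\Gamma_j,$$
where $Y_j$ is determined by the past and has $N$ orthonormal columns in $\mathcal V_j^\perp$.

The first term has norm at most $a\beta|U_j|$, so (1) holds. The errors are of type $U$. In the uniform case this is because a sum of independent centered uniform and normal variables is symmetric and log-concave, hence unimodal. By (9),
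$$R_j=\|\Gamma_j\|/|1+a_jU_j|.$$
Together with (10), this is a scalar recursion that does not involve $k$ or $n$. We consider it for all $j\ge1$.

Suppose that $c_{j-1}>\beta$. With a fixed positive probability $\|\Gamma_j\|\ge1/\beta$, and then $c_j\le\beta$ by (10). While $c$ remains at most $\beta$, the subsequent $\ln R_i$ are the steps of a random walk with mean $\nu>0$. Such a walk stays nonnegative forever with positive probability. Since $c_i\le c_{i-1}/R_i$, on that event $c$ never exceeds $\beta$ again.

Hence, after each index with $c_{j-1}>\beta$, the conditional probability that there is no further such index is at least some $\omega>0$. The number of these indices therefore has mean at most $1/\omega$. It follows that
$$E\ln\|r_k\|\ge k\nu+\omega^{-1}\ln\tau,$$
which is positive for large $k$. The logarithmic residual ratios of successive cycles are independent and identically distributed. By the strong law of large numbers, *for all large $k$ the residual norms of FFOM(k) at the restarts tend to infinity almost surely.*

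In the scalar recursion we also have $j^{-1}\ln\|r_j\|\to\nu$ almost surely, so $\sum_j\|r_j\|^{-2}<\infty$. By (3), $\|\tilde r_k\|^{-2}$ is a partial sum of this series. Thus there is $\eta>0$, independent of $k$, such that a cycle of FGMRES(k) has $\|\tilde r_k\|\ge\eta$ with probability at least $1/2$.

## 5. Concluding Remarks

Bounded unbiased inner errors may be a fraction of $\mu$ that does not depend on $\kappa$, and with high probability the field-of-values rate is essentially retained. Deterministic errors can cause a stall already at size $11\mu/\sqrt\kappa$.

The tolerances in Table 1 are governed by a single quantity. A real pivot $1+X_j$ of mean one can have a negative mean logarithm, whereas a circularly symmetric perturbation of $1$ cannot. A similar effect makes certain random Fibonacci sequences decay [6].

The results do not cover deterministic inner solvers such as the smoothed BiCGSTAB used in [14]. The constants in (6) and (7) have not been optimized. The real errors in Example 4.3 adapt their distribution to the history of the iteration, and I do not know whether independent, identically distributed random preconditioners allow larger tolerances. The case $0\in W(B)$ also remains open.
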